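# FORECASTING WITH APPROXIMATE FACTOR MODELS: IS IT IMPORTANT THAT MOST DISTURBANCES BE WEAKLY CORRELATED?

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Heaton, C. and V. Solo (2006) show that principal component forecasts remain consistent when a vanishing fraction of the disturbances is strongly correlated, at a rate which worsens with that fraction. This paper asks whether the restriction and the slower rate are necessary. In Gaussian models neither is. Suppose that the factors are pervasive in an unknown set of m of the N variables, whose disturbances are weakly correlated, and that all other cross-correlations are arbitrary. We construct a forecast from T observations with excess mean squared error of order N/m² + log(eN/m)/T. The usual rate therefore survives when 99 per cent of the disturbances are strongly correlated, a case in which no principal component or ridge regression can attain it. Our rate is minimax when m is proportional to N and when m² log N ≥ NT. For much larger N, we show that the cost of not knowing the set can exceed every power of log N.

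## 1. Introduction

Our subject is forecasting in the model

(1) $X = FB' + n$

(2) $y = F\beta + v$

Here X is the T×N matrix of predictors, F the T×k matrix of unobserved factors and n the T×N matrix of disturbances, with rows $x_t'$, $f_t'$ and $n_t'$. The loading matrix B has rows $b_i'$, and y holds the variable to be forecast. We write $\Psi=E(n_tn_t')$ and $\Omega=BB'+\Psi$.

Following Chamberlain, G. and M. Rothschild (1983) and Stock, J. H. and M. W. Watson (2002), it is usual to require weak cross-correlation throughout Ψ. Heaton, C. and V. Solo (2006) relax this. They divide the disturbances into M which are strongly correlated and m = N − M which are weakly correlated. For $M=O(N^{1-\alpha})$ with $0<\alpha\le1$, they show that the principal component forecast is within $O_p[\max(T^{-1/2},N^{-\alpha/2})]$ of the forecast based on the true factors. Their bound is governed by a noise to signal ratio for the whole panel.

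This division raises a question. An analyst who was told which m variables were weakly correlated would use only those, and would not care how large M was. How much is lost by not being told? The question is best put in terms of forecasts. If the panel consists of two unrelated factor models of equal size, X cannot reveal which supplies the factors and which the disturbances, but the forecasting problem still makes sense.

Existing theory does not answer it. Bing, X., F. Bunea, S. Strimas-Mackey and M. Wegkamp (2021) give finite-sample bounds for principal component regression with a data-dependent number of components, but these involve the largest eigenvalue of the whole of Ψ. Boivin, J. and S. Ng (2006) and Bai, J. and S. Ng (2008) propose rules for discarding variables and assess them numerically. Giglio, S., D. Xiu and D. Zhang (2023) allow the factors to be pervasive in only a subset of the variables, and Freyaldenhoven, S. (2022) allows for local factors. Both retain weak dependence of the remaining disturbances across the panel. General regression theory also falls short. The desired weights have m non-zero elements and a bounded absolute sum. The first fact gives a squared error of order $m\log(eN/m)/T$. The second gives $T^{-1/2}$, up to logarithms, in large panels (Tsybakov, A. B. (2003)).

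The closest ideas come from the study of samples in which most observations are outliers. Charikar, M., J. Steinhardt and G. Valiant (2017) produce a list of estimates and use trusted data to choose among them. When a fraction θ of a sample consists of independent Gaussian vectors with a common mean, Diakonikolas, I., D. M. Kane and A. Stewart (2018) show that a short list can locate the mean to within order $\sqrt{\log(1/\theta)}$. Applied to the columns of X, this corresponds to one factor, equal loadings and independent disturbances. Raghavendra, P. and M. Yau (2020) and Bakshi, A. and P. K. Kothari (2021) recover subspaces under distributional conditions on what would here be the loadings. We borrow the strategy of a list, with y as the trusted data, and allow fixed loadings and dependent disturbances.

Our main result bounds the error of a feasible forecast in terms of the noise to signal ratio of any subpanel in which the factors are pervasive. If the subpanel holds a fraction θ of the variables, not knowing it multiplies that ratio by 1/θ and the sampling error by log(e/θ). We show that neither multiplier can be improved.

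## 2. Theory

The argument has five steps. We first state the assumptions. We then build from X a short list of spaces, one of which nearly contains Fβ, and turn this list into a forecast. The last two steps give lower bounds, first for all forecasts and then for a class which includes principal component forecasts.

### 2.1 Subpanels and their Noise to Signal Ratios

Throughout, K ≥ 1 is a constant, $\|\cdot\|$ is the Euclidean or spectral norm, and inequalities between symmetric matrices are in the positive semi-definite sense.

**Assumptions**

1. The vectors $z_t=(x_t',f_t')'$ are jointly Gaussian with mean zero, $E(f_tf_t')=I_k$, $E(f_tn_t')=0$ and $E(n_tn_t')=\Psi$, which is positive definite.
2. $\operatorname{var}(\sum_t c_t'z_t)\le K\sum_t\operatorname{var}(c_t'z_t)$ for all constant vectors $c_1,\dots,c_T$.
3. v is Gaussian with mean zero and independent of (X, F), and $E(vv')\le KI_T$.
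4. $\Omega_{ii}\le K$ for all i, and $\|\beta\|^2\le K$.

Assumption 2 limits serial dependence, and always holds for independent observations. Apart from the bound on variances, nothing limits cross-correlation.

A *subpanel* is a non-empty set $W\subset\{1,\dots,N\}$, and a subscript W denotes restriction to those variables. We put $m=|W|$ and $\theta=m/N$, and call W *pervasive* if

$$B_W'B_W\ge \frac mK I_k .$$

Its noise to signal ratio, in the sense of Heaton, C. and V. Solo (2006), is

$$\rho_W=\frac{\sigma_W^2}{\lambda_k(\Omega_W)},$$

where $\sigma_W^2=\|\Psi_W\|$ and $\lambda_k$ is the kth largest eigenvalue. For a pervasive subpanel $m/K\le\lambda_k(\Omega_W)\le Km$, so $\rho_W$ is within a factor K of $\sigma_W^2/m$.

A forecasting rule computes a function $\hat\varphi$ from (X, y). We judge it by $R(\hat\varphi)$, where for a fixed function

$$R(\varphi)=E\left(\varphi(x_t)-\beta'f_t\right)^2 .$$

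Thus $R(\hat\varphi)$ is the excess mean squared error, conditional on the sample, at a new observation independent of the sample. We write R(w) when $\varphi(x)=w'x$.

### 2.2 Candidate Factor Spaces

We give two procedures. Each takes X and an integer s with 1 ≤ s ≤ N, and returns a list of subspaces of $\mathbb R^T$. For a matrix Z with at least a columns, define

$$\|Z\|_{(a)}=\max_{|A|=a}\frac{\|Z_A\|}{\sqrt a},$$

where A ranges over sets of columns.

*Procedure A (blocks).* Put $J=\lfloor N/s\rfloor$ and $a=\lceil s/J\rceil$. For j = 1,…,J in turn, choose a block $V_j$ of s variables not yet used, and an orthogonal projection $P_j$ of rank at most k, to minimise

$$\|(I-P_j)X_{V_j}\|_{(a)} .$$

List every sum of the ranges of k + 1 of the $P_j$, with repetition allowed.

The criterion asks that the same k factors fit every small part of a block. This is a version of the resilience condition of Steinhardt, J., M. Charikar and G. Valiant (2018). It requires a combinatorial search. The second procedure avoids the search by adapting the filter of Diakonikolas, I., D. M. Kane, D. Kongsgaard, J. Li and K. Tian (2021).

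*Procedure B (reweighting).* Put $r=\lceil (k+1)N/s\rceil$. Start with weights $\omega_i=1$ and write $X_\omega=X\operatorname{diag}(\omega)^{1/2}$. While $X_\omega$ has rank at least r, repeat the following step. Let $h_i$ be the squared length of row i of the N×r matrix of leading right singular vectors of $X_\omega$. Replace ω by ω − ηh, where η is the largest number not exceeding 1/r which keeps the weights non-negative.

Record the span of the first $\min(r,\operatorname{rank}X_\omega)$ left singular vectors of $X_\omega$ at the start, at the end, and whenever the total weight removed first reaches a new multiple of s. These spaces form the list.

Since $\sum h_i=r$, each step either removes one unit of weight or sets a weight to zero. There are therefore at most 2N steps.

**Theorem 1**

Let W be pervasive, with $\|b_i\|^2\le K$ for $i\in W$. Suppose that s = 1 or $s\le m/(6K^2)$. Then, for every realisation of F and n,

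(a) the list from Procedure A contains a space S with $\operatorname{dist}(F\beta,S)\le 4K^{3/2}\,\|\beta\|\,\|n_W\|_{(a)}$;

(b) the list from Procedure B contains a space S with $\operatorname{dist}(F\beta,S)\le \sqrt{8Kr}\,\|\beta\|\,\|n_W\|_{(m)}$.

All proofs are in the Appendix.

Note that Theorem 1 is deterministic and that the variables outside W do not appear in the bounds. It does not claim that W is recovered. Every block may consist mostly of variables from outside W.

### 2.3 Candidate Spaces and Forecasts

Run either procedure for s = 1, 2, 4, … up to N, and pool the lists. Give a space S obtained at scale s the complexity

$$\Delta_S=(k+2)^2\log(eN/s)\ \text{ under Procedure A},\qquad \Delta_S=2r\ \text{ under Procedure B}.$$

With $P_S$ the projection on S, let

$$\hat S=\arg\min_S\left\{\|y-P_Sy\|^2+32K\Delta_S\right\},\qquad \hat\mu=P_{\hat S}\,y .$$

This is penalised selection in the manner of Birgé, L. and P. Massart (2001). It gives fitted values within the sample. To obtain forecast weights we solve the convex problem

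$$\hat w=\arg\min_w\left\{\|Xw-\hat\mu\|+\|w\|_*\right\},\qquad \|w\|_*=\sum_{j=1}^N|w|_{(j)}\sqrt{\log(eN/j)},$$

where $|w|_{(1)}\ge|w|_{(2)}\ge\cdots$ are the ordered absolute elements of w. This is a sorted norm of the kind introduced by Bogdan, M., E. van den Berg, C. Sabatti, W. Su and E. J. Candès (2015). The forecast is $\hat w'x$. Its construction uses k and K, but not W, m or $\rho_W$.

**Theorem 2**

For each ε > 0 there is a constant C, depending only on k, K and ε, with the following property. Under Assumptions 1 to 4, for all N and T and any pervasive subpanel W, with probability at least 1 − ε,

(a) under Procedure A, $\displaystyle R(\hat w)\le C\left(\frac{\rho_W}{\theta}+\frac{\log(e/\theta)}{T}\right)$;

(b) under Procedure B, $\displaystyle R(\hat w)\le C\left(\frac{\rho_W}{\theta}+\frac1{\theta T}\right)$.

Since $\hat w$ does not depend on W, we may take whichever pervasive subpanel makes the bound smallest.

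**Corollaries to Theorem 2**

Suppose that W is pervasive and $\sigma_W^2$ is bounded.

a) If m/N is bounded away from zero, both procedures give $\sqrt{R(\hat w)}=O_p[\max(T^{-1/2},N^{-1/2})]$.

b) In general, Procedure A gives $\displaystyle R(\hat w)=O_p\left(\frac N{m^2}+\frac{\log(eN/m)}T\right)$.

Taking W to be the whole panel in Theorem 2 gives the rate in Theorem 4(e) of Heaton, C. and V. Solo (2006). Taking W to be their set of weakly correlated variables gives Corollary a), in which α no longer appears. That set has bounded $\sigma_W^2$ because its absolute row sums are bounded. It is eventually pervasive, with 2K in place of K, whenever the whole panel is pervasive and M = o(N).

### 2.4 Limits on Any Forecast

Let $\mathcal M(N,m,T)$ be the class of models with serially independent observations which satisfy Assumptions 1 to 4 with k = 1 and K = 3, and which contain a pervasive subpanel of size m with $\sigma_W^2\le2$. We call a number *unavoidable* if, for every forecasting rule, there is a model in this class under which $R(\hat\varphi)$ is at least that number with probability at least 1/4. The rule may be non-linear and may use m.

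**Theorem 3**

There is an absolute constant c > 0 such that

(a) for all T and all 1 ≤ m ≤ N, the following is unavoidable:

$$c\min\left\{1,\ \frac1m+\frac{\log(eN/m)}T+\min\left(\frac N{m^2},\frac{\log N}T\right)\right\};$$

(b) if $T=m=2^{l^2}$ for an integer l ≥ 2, and $N=m^2$, the following is unavoidable:

$$\frac cm\cdot\frac{2^{\sqrt{\log_2m}}}{\sqrt{\log_2m}} .$$

Since the zero forecast has bounded error, part (a) and Corollary b) show that the minimax rate is

$$\min\left\{1,\ \frac N{m^2}+\frac{\log(eN/m)}T\right\}$$

whenever $m^2\log N\ge NT$ or m/N is bounded away from zero.

Part (a) also shows that both multipliers in Theorem 2(a) are of the best possible order. Suppose that a rule satisfies $R\le A_1(\theta)\rho_W+A_2(\theta)/T$ with probability above 3/4 in all these classes, and fix θ. Letting m grow with T fixed and large shows that $A_2(\theta)$ is at least a constant times log(e/θ). Letting m grow with $T=\lfloor\theta m\log N\rfloor$ shows that $A_1(\theta)$ is at least a constant times 1/θ.

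Experience with sparse regression suggests that the error 1/m + 1/T, which is available when W is known, should always be attainable up to a power of log N. Part (b) shows that this is false, whatever computing power is available. The reason is that a panel of m² variables can contain super-polynomially many one-factor subpanels, each with weakly correlated disturbances, whose factors all differ appreciably.

### 2.5 Principal Components and Strong Cross-Correlation

Call a rule *rotation invariant* if, for each orthogonal N×N matrix O, replacing X by XO and the new observation x by O′x almost surely leaves the forecast unchanged. Principal component regression on X is of this kind, whether the number of components is fixed, chosen from the eigenvalues or chosen by cross-validation. So are ridge regression and partial least squares.

**Theorem 4**

There is an absolute constant c > 0 with the following property. Let M = N − m. For every rotation invariant rule there is a model in $\mathcal M(N,m,T)$ under which, with probability at least 1/4,

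$$R(\hat\varphi)\ge c\min\left\{1,\ \frac{M^2}{mN},\ \frac M{\sqrt{mNT}}\right\}.$$

When T = N, such rules lose the rate 1/N as soon as $M/\sqrt N\to\infty$. Heaton, C. and V. Solo (2006) identify $\sqrt N$ as the growth in M accommodated by the assumptions of Stock, J. H. and M. W. Watson (2002). It is therefore a real barrier for principal components, although Theorem 2 shows that it is no barrier for forecasting. The table compares orders of squared error when T = N.

| | Heaton and Solo's upper bound | Lower bound for rotation invariant rules | Theorem 2(a) |
|---|---|---|---|
| $M=N^{3/4}$ | $N^{-1/4}$ | $N^{-3/4}$ | $N^{-1}$ |
| $M=0.99N$ | not covered | $N^{-1/2}$ | $N^{-1}$ |
| $M=N-N^{3/4}$ | not covered | $N^{-3/8}$ | $N^{-1/2}$ |

## 3. Discussion and Conclusions

For an analyst committed to the principal components of the whole panel, it is important that nearly all disturbances be weakly correlated. For the forecasting problem itself it is not. Any fixed proportion of weakly correlated variables which load on the factors gives the usual rate. The analyst need not know which they are, and repeated principal component calculations followed by one convex program suffice.

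This also bears on whether more data are always better. Suppose that an analyst holds m good variables and adds others of unknown quality. Until N is of order m²/T, the worst-case cost of doing so is of order log(eN/m)/T. The cost does not stay logarithmic for ever, as Theorem 3(b) shows, so there remains a case for limiting the panel.

The results have limits. Theorem 2 assumes Gaussianity, whereas the consistency theorem of Heaton, C. and V. Solo (2006) assumes only moment conditions. The penalty constants were chosen for the proofs and have not been tuned on data. We do not know whether the logarithm in Theorem 2(a) can be attained in polynomial time. Nor have we determined the minimax rate when m/N tends to zero and m² log N is much smaller than NT.

## Appendix – Proofs of Theorems

In the upper bounds, C and c are positive constants depending only on k and K, and $C_\varepsilon$ may also depend on ε. In the lower bounds, c is absolute. Ties in minimisations are broken measurably. Assumption 4 implies $\|b_i\|^2\le K$.

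For a bounded set $\mathcal U\subset\mathbb R^p$, let $\gamma(\mathcal U)=E\sup_{u\in\mathcal U}g'u$ with g standard Gaussian. We use three standard facts; see Vershynin, R. (2018, Sections 8.7, 7.4 and 5.2). Let Z be a T×p mean zero Gaussian matrix with $\operatorname{cov}(\operatorname{vec}Z)\le KI$.

(G1) *Chevet's inequality.* If $\|u\|\le\delta$ on $\mathcal U$, then $E\sup_{u\in\mathcal U}\|Zu\|\le C(\delta\sqrt T+\gamma(\mathcal U))$. The usual statement has independent entries. This version follows by adding an independent Gaussian matrix which brings the covariance up to KI, and applying Jensen's inequality.

(G2) *Sudakov's inequality.* $\mathcal U$ contains an η-net $\mathcal N$ with $\eta\sqrt{\log|\mathcal N|}\le C\gamma(\mathcal U)$.

(G3) *Gaussian concentration.* For a finite set $\mathcal N$ of unit vectors, $E\max_{u\in\mathcal N}\big|\,\|Zu\|-E\|Zu\|\,\big|\le C\sqrt{\log(2|\mathcal N|)}$.

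By Assumption 2, both $X\Omega^{-1/2}$ and $n_W\Psi_W^{-1/2}$ satisfy the condition on Z. We also use the following consequence of $a!\ge(a/e)^a$, valid for 1 ≤ a ≤ p:

$$\frac1a\sum_{j=1}^a\log(ep/j)\le2\log(ep/a).\tag{A1}$$

**Lemma 1:** Let $\zeta\in\mathbb R^p$ be mean zero Gaussian with variances at most K. There is a random variable H with $EH\le\sqrt2$ such that $|\zeta|_{(j)}^2\le4KH\log(ep/j)$ for all j.

**Proof of Lemma 1:** Let $H=p^{-1}\sum_i\exp(\zeta_i^2/(4K))$. Then H ≥ 1, $EH\le\sqrt2$ and $j\exp(|\zeta|_{(j)}^2/(4K))\le pH$. Take logarithms and use $\log(pH/j)\le H\log(ep/j)$. #

**Lemma 2:** For 1 ≤ a ≤ m, $E\|n_W\|_{(a)}\le C\left(\sigma_W\sqrt{T/a}+\sqrt{\log(em/a)}\right)$.

**Proof of Lemma 2:** Let $\mathcal U$ consist of the vectors $\Psi_W^{1/2}u/\sqrt a$, where u is a unit vector with at most a non-zero elements. These have length at most $\sigma_W/\sqrt a$. With $\zeta\sim N(0,\Psi_W)$, Lemma 1 and (A1) give

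$$\gamma(\mathcal U)=E\Big(\frac1a\sum_{j\le a}|\zeta|_{(j)}^2\Big)^{1/2}\le C\sqrt{\log(em/a)} .$$

Apply (G1) with $Z=n_W\Psi_W^{-1/2}$. #

The next lemma adapts an inequality of Raskutti, G., M. J. Wainwright and B. Yu (2010) to dependent observations and the sorted norm.

**Lemma 3:** With probability at least 1 − ε, every $u\in\mathbb R^N$ satisfies

$$\sqrt T\,\|\Omega^{1/2}u\|\le2\|Xu\|+C_\varepsilon\|u\|_* .$$

**Proof of Lemma 3:** Fix 0 < η < 1. Put $Z=X\Omega^{-1/2}$ and

$$\mathcal U=\left\{\Omega^{1/2}u:\ \|\Omega^{1/2}u\|=1,\ \|u\|_*\le\eta^2\sqrt T\right\}.$$

If $\mathcal U$ is empty, the claim holds with $C_\varepsilon=\eta^{-2}$. Otherwise $1\le\sqrt K\eta^2\sqrt T$, because $\|\Omega^{1/2}u\|\le\sqrt K\sum|u_i|\le\sqrt K\|u\|_*$.

For $\zeta\sim N(0,\Omega)$, Lemma 1 gives $\zeta'u\le2\sqrt{KH}\|u\|_*$. Hence $\gamma(\mathcal U)\le C\eta^2\sqrt T$. By (G2) there is an η-net $\mathcal N\subset\mathcal U$ with $\sqrt{\log(2|\mathcal N|)}\le C\eta\sqrt T$.

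For a unit vector p the elements of Zp are standard normal, so

$$E\|Zp\|\ge T^{-1/2}\sum_tE|(Zp)_t|=\sqrt{2T/\pi}>\tfrac34\sqrt T.$$

Apply (G3) to $\mathcal N$. Apply (G1) to the differences of elements of $\mathcal U$ which have length at most η; for this set γ is at most $2\gamma(\mathcal U)$. Together these give

$$E\sup_{p\in\mathcal U}\left(\tfrac34\sqrt T-\|Zp\|\right)_+\le C\eta\sqrt T .$$

For η small enough, Markov's inequality gives $\inf_{p\in\mathcal U}\|Zp\|\ge\frac12\sqrt T$ with probability at least 1 − ε. On this event, any u with $\|\Omega^{1/2}u\|=1$ has either $2\|Xu\|\ge\sqrt T$ or $\eta^{-2}\|u\|_*\ge\sqrt T$. Homogeneity completes the proof. #

**Lemma 4:** Under either procedure,

$$E\left(\|\hat\mu-F\beta\|^2\mid X,F\right)\le\min_S\left\{3\operatorname{dist}(F\beta,S)^2+64K\Delta_S\right\}.$$

**Proof of Lemma 4:** In both cases $\Delta_S\ge\max(1,\dim S)$. At scale s, Procedure A lists at most $(N/s)^{k+1}$ spaces. Procedure B lists at most 3N/s, each with $\Delta_S\ge4N/s$. Either way, scale s contributes at most s/(2N) to $\sum_Se^{-\Delta_S}$, so this sum is at most 1.

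Condition on (X, F). Put μ = Fβ, fix a listed space $S_0$, and put $\mu_0=P_{S_0}\mu$. The definition of $\hat S$, together with $\|y-P_{S_0}y\|\le\|y-\mu_0\|$, gives

$$\|\hat\mu-\mu\|^2\le\|\mu_0-\mu\|^2+2v'(\hat\mu-\mu_0)+32K(\Delta_{S_0}-\Delta_{\hat S}).$$

Let $Q_S$ project on the span of S and $\mu_0$. Then

$$2v'(\hat\mu-\mu_0)\le4\|Q_{\hat S}v\|^2+\tfrac12\|\hat\mu-\mu\|^2+\tfrac12\|\mu_0-\mu\|^2 .$$

Therefore

$$\|\hat\mu-\mu\|^2\le3\|\mu_0-\mu\|^2+64K\Delta_{S_0}+32KY,\qquad Y=\max_S\left(\frac{\|Q_Sv\|^2}{4K}-2\Delta_S\right).$$

By Assumption 3, $E\exp(\|Q_Sv\|^2/(4K))\le2^{(\Delta_S+1)/2}\le e^{\Delta_S}$. Hence $Ee^Y\le1$, and EY ≤ 0 by Jensen's inequality. #

The last lemma is the usual reduction to testing; see Tsybakov, A. B. (2009, Chapter 2).

**Lemma 5:** Let $x,\phi_1,\dots,\phi_J$ be jointly Gaussian, with J ≥ 2 and $\delta^2/4\le E(\phi_i-\phi_j)^2\le4\delta^2$ for i ≠ j. Put $b^2=\min\{1,\log J/(8T\delta^2)\}$. In model j we observe T independent copies of $(x,\,b\phi_j+v)$, with v an independent standard normal variable. Then for every rule there is a j such that, in model j, with probability at least 1/4,

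$$E\left[(\hat\varphi(x)-b\phi_j)^2\mid X,y\right]\ge\frac1{128}\min\left(\delta^2,\frac{\log J}T\right),$$

where $(x,\phi_j)$ is a new independent copy.

**Proof of Lemma 5:** Even if all the $\phi_j$ are observed, the Kullback–Leibler divergence between two models is at most $\kappa=2Tb^2\delta^2\le\frac14\log J$. Any guess of j therefore errs with probability at least 1/4 in some model. For J ≥ 4 this follows from Fano's bound $1-(\kappa+\log2)/\log J$. For J = 2 or 3 it follows from the bound $(1-\sqrt{\kappa/2})/2$ given by Pinsker's inequality.

Now guess the j for which $b\phi_j$ is nearest to $\hat\varphi(x)$ in mean square. By the triangle inequality, this guess is correct whenever the conditional error is below $b^2\delta^2/16$. #

**Proof of Theorem 1(a):** If $|A|\ge a$, then $Z_AZ_A'/|A|$ is the average of $Z_{A'}Z_{A'}'/a$ over the subsets A′ of A of size a. Hence

$$\|Z_A\|\le\sqrt{|A|}\,\|Z\|_{(a)} .\tag{A2}$$

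Put $\nu=\|n_W\|_{(a)}$ and $A_j=V_j\cap W$. Call step j *early* if it begins with at least s members of W unused. At an early step one could choose s of these together with the projection on the columns of F. The minimised criterion is therefore at most ν.

Call an early step *useful* if $|A_j|\ge a$. For a useful step, (A2) gives

$$\|(I-P_j)FB_{A_j}'\|\le\|(I-P_j)X_{A_j}\|+\|n_{A_j}\|\le2\nu\sqrt{|A_j|} .\tag{A3}$$

At most s − 1 members of W are unused after the last early step. This holds even if all J steps are early, since N − Js < s. The early steps which are not useful take at most J(a − 1) ≤ s − 1 members of W. So the union U of the useful $A_j$ omits at most 2(s − 1) members of W, and

$$B_U'B_U\ge\left(\frac mK-2(s-1)K\right)I_k\ge\frac m{2K}I_k .$$

Put $\xi=|U|(B_U'B_U)^{-1}\beta$, so that $\|\xi\|\le2K\|\beta\|$. For useful j put $\beta_j=B_{A_j}'B_{A_j}\xi/|A_j|$. Since $\|B_{A_j}\xi\|\le\sqrt{K|A_j|}\,\|\xi\|$, (A3) gives

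$$\|(I-P_j)F\beta_j\|\le4K^{3/2}\nu\|\beta\| .$$

The sets $A_j$ are disjoint, so $\beta=\sum_j(|A_j|/|U|)\beta_j$, the sum being over useful j. By Carathéodory's theorem in $\mathbb R^k$, β is also a convex combination $\sum p_j\beta_j$ of at most k + 1 of these vectors. The vector $\sum p_jP_jF\beta_j$ lies in a listed space and is within $4K^{3/2}\nu\|\beta\|$ of Fβ. #

**Proof of Theorem 1(b):** Let ℓ(ω) be the rth singular value of $X_\omega$, taken as zero if the rank is below r. Call ω *quiet* if $\ell(\omega)\le\sqrt r\|n_W\|$. The final weights are quiet. Once quiet, the weights remain so, since $X_\omega X_\omega'$ decreases.

Consider a step which starts from weights that are not quiet. Let U, Λ and Q hold the first r left singular vectors, singular values and right singular vectors. Put $D=\operatorname{diag}(\omega_W)$. The rows of $Q=X_\omega'U\Lambda^{-1}$ belonging to W form the matrix

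$$Q_W=D^{1/2}B_WF'U\Lambda^{-1}+D^{1/2}n_W'U\Lambda^{-1}.$$

The first term has rank at most k, and the second has norm at most $r^{-1/2}$. So the singular values of $Q_W$ after the kth are at most $r^{-1/2}$, while the first k are at most 1. Hence $\sum_{i\in W}h_i\le k+1$. Of the weight removed in this step, W loses a fraction at most $(k+1)/r\le s/N$. Over all such steps it loses at most s.

Take the first record made with quiet weights. Between the weights becoming quiet and this record, at most s + 1 further weight is removed. So W has lost at most 3s. If s = 1 it has lost nothing, since then r > N. In both cases the weights at this record satisfy $B_W'DB_W\ge(m/(2K))I_k$.

Let P project on the recorded space. Then $\|(I-P)X_\omega\|\le\sqrt r\|n_W\|$, and so

$$\sqrt{\frac m{2K}}\,\|(I-P)F\|\le\|(I-P)FB_W'D^{1/2}\|\le(\sqrt r+1)\|n_W\|\le2\sqrt{rm}\,\|n_W\|_{(m)} .\quad\#$$

**Proof of Theorem 2:** Let τ denote the expression in parentheses in (a) or (b), as appropriate. Let s be the largest power of two allowed in Theorem 1. Then $s\ge m/(12K^2)$, so

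$$N/s\le C/\theta,\qquad r\le C/\theta,\qquad a\ge s^2/N\ge c\,\theta m .$$

Theorem 1, Lemma 2 and $\sigma_W^2/m\le K\rho_W$ now show that the expected distance from Fβ to the nearest space listed at scale s is at most $C\sqrt{T\tau}$. The spaces at this scale have $\Delta_S\le CT\tau$. Taking square roots in Lemma 4, and then expectations, gives

$$E\|\hat\mu-F\beta\|\le C\sqrt{T\tau}.\tag{A4}$$

Let $w^*$ equal $B_W(B_W'B_W)^{-1}\beta$ on W and zero elsewhere. Then $B'w^*=\beta$, $|w_i^*|\le K^2/m$ and $\|w^*\|^2\le K^2/m$. Consequently

$$R(w^*)=w^{*\prime}\Psi w^*\le C\rho_W,\qquad E\|Xw^*-F\beta\|\le C\sqrt{T\rho_W},\qquad\|w^*\|_*\le C\sqrt{\log(e/\theta)},\tag{A5}$$

where the last bound uses (A1).

Let $G(w)=\|Xw-\hat\mu\|+\|w\|_*$. By (A4) and (A5), $EG(w^*)\le C\sqrt{T\tau}$. For $u=\hat w-w^*$, the triangle inequality gives

$$\|Xu\|+\|u\|_*\le G(\hat w)+G(w^*)\le2G(w^*).$$

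Apply Lemma 3 and Markov's inequality, each with failure probability ε/2. With probability at least 1 − ε we obtain $\|\Omega^{1/2}u\|\le C_\varepsilon\sqrt\tau$. Finally, $\sqrt{R(\hat w)}\le\sqrt{R(w^*)}+\|\Omega^{1/2}u\|$. #

In the remaining proofs, g, $e_i$ and all subscripted g's are independent standard normal variables. Each $x_i$ equals $e_i$ plus a linear function of the g's, and has variance at most 3.

Call a linear function φ of the g's *eligible* if $1\le\operatorname{var}\phi\le2$ and the following holds. There are a set W of size m and a vector $\iota\in\{0,\pm1\}^m$, with at least m/2 non-zero elements, such that $x_W-\iota\phi$ is independent of φ and has covariance at most $2I_m$.

If φ is eligible and $b^2\le1$, then T independent copies of $(x,\,b\phi+v)$ form a model in $\mathcal M(N,m,T)$. To see this, take $f=\phi/\sqrt{\operatorname{var}\phi}$, $B=E(xf)$ and disturbance x − Bf.

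**Proof of Theorem 3(a):** It suffices to treat the three terms separately, each truncated at 1.

For the first two, form $\lfloor N/m\rfloor$ disjoint groups of m variables. Put $x_i=g_j+e_i$ in group j, and $x_i=e_i$ for any variables left over. Each of $\pm g_j$ is eligible. With target $g_1$, every function of x has error at least $\operatorname{var}(g_1\mid x)=1/(m+1)$. This gives the first term. Lemma 5, with δ = 1 and $J=2\lfloor N/m\rfloor$, gives the second.

The third term is at most twice the first if m > N/2, and at most three times the second if $m<N^{2/3}$. So suppose that $N^{2/3}\le m\le N/2$. Let $m_0$ and q be the largest powers of two not exceeding m and N/m. Let d be the largest power of two with $d^3\le qm_0$. Then

$$2\le q\le d\le\sqrt{m_0},\qquad d^3\ge N/16 .$$

We use the polynomial hash functions of Wegman, M. N. and J. L. Carter (1981). Label $qm_0$ of the variables by triples $(i_0,i_1,i_2)$ from the field $\mathbb F_d$, using each triple equally often. Fix a map from $\mathbb F_d$ onto $\{1,\dots,q\}$ with fibres of equal size. For $u\in\mathbb F_d$, let $h_u(i)$ be the image of $i_0+i_1u+i_2u^2$. If i is drawn uniformly from the labelled variables, the values $h_u(i)$ at up to three distinct u are independent and uniform.

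Put $\delta^2=q/m_0$, so that $\delta^2d\le1$. For j = 1,…,q put $\tilde g_{u,j}=g_{u,j}-q^{-1}\sum_{j'}g_{u,j'}$. Define

$$x_i=g+\delta\sum_{u\in\mathbb F_d}\tilde g_{u,h_u(i)}+e_i,\qquad\phi_{u,j}=g+\delta\tilde g_{u,j},$$

with $x_i=e_i$ for the unlabelled variables.

The set $W_0=\{i:h_u(i)=j\}$ has $m_0$ members. On it, the variables $x_i-\phi_{u,j}$ are independent of $\phi_{u,j}$ and have covariance matrix

$$I+\delta^2\sum_{u'\ne u}\Big(1\{h_{u'}(i)=h_{u'}(i')\}-\frac1q\Big)_{i,i'\in W_0}=I+\sum_{u'\ne u}\Pi_{u'} .$$

Here $\Pi_{u'}$ is the orthogonal projection on the vectors which depend only on $h_{u'}(i)$ and sum to zero over $W_0$. Any two of the $h_{u'}$ with u′ ≠ u are independent on $W_0$, so these projections are mutually orthogonal. The covariance is therefore at most 2I.

There are $N-qm_0\ge m-m_0$ unlabelled variables. Adding $m-m_0$ of them to $W_0$ shows that $\phi_{u,j}$ is eligible.

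Mean squared distances between distinct $\phi_{u,j}$ lie in $[\delta^2,2\delta^2]$. Also $\delta^2\ge N/(2m^2)$, and J = dq satisfies $\log J\ge c\log N$. Lemma 5 gives the third term. #

**Proof of Theorem 3(b):** The construction uses the fact that a polynomial of low degree has few possible restrictions to a line. This is the property behind local decoding of Reed–Muller codes; see Yekhanin, S. (2012).

Put $q=2^l$, so that $\mathbb F_q^l$ has m points. Consider the lines with directions $(1,t,\dots,t^{l-1})$ for $t\in\mathbb F_q$. There are m such lines. Let A be their line–point incidence matrix, which is that of a Wenger graph (Cioabă, S. M., F. Lazebnik and W. Li (2014)). Then $A\mathbf 1=q\mathbf 1$ and $A'A=q\sum_t\Pi_t$, where $\Pi_t$ averages along direction t.

The additive character indexed by $\xi\in\mathbb F_q^l$ is fixed by $\Pi_t$ if $\sum_j\xi_jt^{j-1}=0$, and is annihilated otherwise. For ξ ≠ 0 this equation has at most l − 1 roots. Hence

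$$\|Aw\|^2\le q(l-1)\|w\|^2\quad\text{whenever }\mathbf 1'w=0 .\tag{A6}$$

Index the variables by pairs (L, p), where L is one of the lines and p is a polynomial function on L of degree below l. There are $mq^l=m^2=N$ pairs. With one Gaussian variable $g_{u,j}$ for each point u and each $j\in\mathbb F_q$, put

$$x_{L,p}=g+\frac1{\sqrt{ql}}\sum_{u\in L}g_{u,p(u)}+e_{L,p} .$$

Let P be a multilinear polynomial on $\mathbb F_q^l$ of total degree below l. Let $\zeta_P$ be the m-vector with elements $g_{u,P(u)}$, and let $\bar\zeta_P$ be their average. Put

$$\phi_P=g+\sqrt{q/l}\;\bar\zeta_P,\qquad\delta^2=\frac q{lm},$$

so that $\operatorname{var}\phi_P=1+\delta^2\le2$. The set W of pairs $(L,P|_L)$ has m members, and

$$x_W-\mathbf 1\phi_P=\frac1{\sqrt{ql}}A(\zeta_P-\bar\zeta_P\mathbf 1)+e_W .$$

This is independent of $\phi_P$, and by (A6) has covariance at most 2I. So $\phi_P$ is eligible.

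By the Schwartz–Zippel lemma, distinct P and P′ agree on at most a fraction $(l-1)/q\le1/2$ of the points. Therefore

$$E(\phi_P-\phi_{P'})^2=\frac{2q}{lm^2}\,\big|\{u:P(u)\ne P'(u)\}\big|\in[\delta^2,2\delta^2].$$

There are $J=q^{2^l-1}$ polynomials, so $\log J\ge q/l=T\delta^2$. By Lemma 5, $\delta^2/128=2^l/(128\,lm)$ is unavoidable. Since $l=\sqrt{\log_2m}$, this is the claim. #

**Proof of Theorem 4:** If M ≤ 1 or T > mN, the minimum in the statement is at most 1/m, and Theorem 3(a) applies. Otherwise put

$$M_1=\lfloor M/2\rfloor,\qquad p=\left\lfloor\min\left(M_1,\,m,\,\sqrt{mN/T}\right)\right\rfloor,\qquad D=\lfloor M_1/p\rfloor .$$

Choose disjoint sets W and W′ of sizes m and $M_1$, and D further disjoint groups of size p. Let ι be the indicator vector of W ∪ W′. Let $u_0$ equal $\sqrt{M_1/(m(m+M_1))}$ on W, $-\sqrt{m/(M_1(m+M_1))}$ on W′, and zero elsewhere. Let $u_1,\dots,u_D$ be the indicator vectors of the groups divided by $\sqrt p$. The $u_j$ are orthonormal and orthogonal to ι. Put

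$$x=\iota g+\sqrt p\sum_{j=0}^Du_jg_j+e,\qquad\delta^2=\frac{pM_1}{m(m+M_1)}\le1 .$$

Every $x_i$ has variance at most 3, because $p\le\min(m,M_1)$.

For a unit vector $\xi=(\xi_0,\dots,\xi_D)'$, let $\phi_\xi=g+\delta\sum_j\xi_jg_j$. On W we have $x_i=g+\delta g_0+e_i$, so $g+\delta g_0$ is eligible. Rotating within the span of the $u_j$ shows that for each ξ there is an orthogonal O such that $(O'x,\phi_\xi)$ has the same law as $(x,\,g+\delta g_0)$. For fixed b, the error of a rotation invariant rule therefore has the same distribution for every target $b\phi_\xi$.

By the standard bound on the area of a spherical cap, the unit sphere in $\mathbb R^{D+1}$ contains at least $e^{D/3}$ points at mutual distance at least 1/2. Apply Lemma 5 to these points. The resulting bound $c\min(\delta^2,D/T)$ holds for some ξ, and hence for the eligible target. Finally,

$$\frac DT\ge\frac{cM}{\sqrt{mNT}},\qquad\delta^2\ge c\min\left\{\frac{M^2}{mN},\frac MN,\frac M{\sqrt{mNT}}\right\},\qquad\frac MN\ge\frac12\min\left\{1,\frac{M^2}{mN}\right\},$$

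the last inequality following by treating M ≥ m and M < m separately. #
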